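# The Number of Turnpike Intervals for Discounted Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite Markov Decision Process (MDP), the turnpike function $N(\alpha)$ is the iteration from which value iteration with discount factor $\alpha$ returns only optimal policies. A closed subinterval of $[0,1)$ without irregular points, that is, points where the set of optimal policies changes, is known to split into finitely many intervals on which $N$ is constant. We show how large the number of these turnpike intervals can be. Let $H=1/(1-\alpha)$. We construct a seven-state MDP that has the same unique optimal deterministic policy for all discount factors in $(0,1)$, and for which $[1/2,\alpha]$ splits into $2^{H\ln H+O(\ln H)}$ maximal turnpike intervals. This is optimal up to a constant factor in the exponent. For every fixed MDP and fixed $\beta>0$ beyond its last irregular point, the number for $[\beta,\alpha]$ is $2^{O(H\ln H)}$, and it is polynomial in $H$ if the MDP is deterministic. For another fixed MDP, deciding whether a given interval is a turnpike interval is coNEXPTIME-complete. We also characterize turnpike functions on closed subintervals of $(0,1)$ without irregular points.

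**Keywords:** Markov Decision Process, Value Iteration, Turnpike Interval, Lower Bound, Computational Complexity

## 1 Introduction

The subject of this paper is the dependence of the value iteration algorithm (VIA) on the discount factor $\alpha$, for MDPs with finite state and action sets. At its $n$-th iteration, VIA returns the decision rules that are optimal at the first step of the $n$-horizon problem. Shapiro [8] proved that, from some iteration on, all these rules are optimal for the infinite horizon. The first such iteration $N(\alpha)$ is the turnpike integer, and $N(\cdot)$ is the turnpike function. For a fixed discount factor, VIA is polynomial in the bit size of the data [11], although it is not strongly polynomial [4].

Lewis and Paul [6] initiated the study of turnpike functions, and Feinberg and He [3] developed the theory for arbitrary terminal rewards. According to these papers, on a closed interval without irregular points the function $N$ is bounded and has finitely many maximal intervals of constancy. Intervals of constancy are called turnpike intervals. It is also proved in [3] that $N$ is upper semicontinuous at regular points, and a strongly polynomial test for irregularity of a given discount factor is provided there.

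These results suggest that turnpike functions are simple away from irregular points. One could hope to improve "finitely many" to a polynomial bound, or to find turnpike intervals efficiently. We show that neither is possible, even for a fixed MDP. To our knowledge, no lower bound on the number of turnpike intervals that is superpolynomial in $\sup N$ was known for a fixed MDP.

Section 2 contains definitions. Section 3 settles the qualitative question for closed subintervals of $(0,1)$ without irregular points. By Theorem 3.1, exactly one property has to be added to those in [3]: the function $N$ cannot take the values $1,2,1$ in this order.

Sections 4 and 5 contain the main results. Let $J(\mathcal I)$ be the number of maximal turnpike intervals in $\mathcal I$. Let $\lambda$ be either $1$ or an irregular point, and let $[\beta,\lambda)\subset(0,1)$ contain no irregular points. Theorem 4.1 shows that, for each fixed MDP,
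$$\ln J([\beta,\alpha])=O\Big(\frac1{1-\alpha}\ln\frac1{\lambda-\alpha}\Big)\qquad\text{as }\alpha\uparrow\lambda .$$
Theorem 5.2 shows that seven states suffice to attain this order for each $\lambda\in(1/2,1]$. The reason is an explicit formula in Theorem 5.1: outside a small set, $N(\alpha)$ depends on binary digits of $1/\alpha$ whose positions are approximately $N(\alpha)$. For $\lambda=1$, the interval $[0.5,0.99]$ contains more than $10^{129}$ maximal turnpike intervals, while the optimal policy never changes. Such growth requires random transitions. For a fixed deterministic MDP, and hence for each example in [3], Theorem 4.2 bounds $J$ by a polynomial in $\sup N$.

Section 6 deals with computation. Theorem 6.1 provides one MDP, without irregular points in $(0,1)$, for which two problems are coNEXPTIME-complete. The first is recognizing turnpike intervals. The second is deciding whether a given number of iterations suffices for all discount factors in a given interval. The closest earlier result is due to Balaji et al. [1], who proved that deciding whether VIA returns a given action at a given iteration is EXPTIME-complete when the MDP is part of the input. Section 7 presents examples, including a reduction to zero terminal rewards, and Section 8 is the conclusion.

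Several tools are borrowed. Iterating the tent map is a standard way to produce exponentially many affine pieces in neural networks [10]. The encoding of stacks by real numbers follows Siegelmann and Sontag [9]. The conversion of signed coefficients into probabilities goes back to Turakainen [12], and VIA is used in [1] to evaluate programs with maxima. The additional difficulty here is that such computations have exponentially small amplitudes, while they can affect $N$ only through nonoptimal actions. We overcome it with a timer that cancels the disadvantage of a nonoptimal action exactly, for a whole interval of discount factors, up to a prescribed horizon.

## 2 Preliminary

We use the model of [3]; see [7] for the standard facts. An MDP has a set $\mathbb X$ of $m$ states, finite nonempty action sets $A(x)$, one-step rewards $r(x,a)$, transition probabilities $p(y|x,a)$, and terminal rewards $s(x)$. It is **deterministic** if all transition probabilities are $0$ or $1$. Let $q$ be the number of state-action pairs. Let $\mathbb F=\prod_xA(x)$ be the set of decision rules, which are identified with deterministic policies.

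For $\alpha\in[0,1)$, VIA starts from $V_{0,\alpha}=s$ and computes
$$Q_{n,\alpha}(x,a)=r(x,a)+\alpha\sum_yp(y|x,a)V_{n-1,\alpha}(y),\qquad V_{n,\alpha}(x)=\max_{a\in A(x)}Q_{n,\alpha}(x,a).$$
As $n\to\infty$, these quantities converge to their infinite-horizon counterparts $Q_\alpha$ and $V_\alpha$. An action $a\in A(x)$ is **$n$-greedy** if $Q_{n,\alpha}(x,a)=V_{n,\alpha}(x)$, and it is **optimal** if $Q_\alpha(x,a)=V_\alpha(x)$. The set $D(\alpha)$ of optimal deterministic policies consists of the decision rules that use only optimal actions.

We call a horizon $n\ge1$ **misleading** at $\alpha$ if some nonoptimal action is $n$-greedy. The **turnpike integer** $N(\alpha)$ is one plus the largest misleading horizon, and $N(\alpha)=1$ if there is none.

A point is **regular** if $D(\cdot)$ is constant in its neighborhood in $[0,1)$, and **irregular** otherwise. There are finitely many irregular points. They divide $(0,1)$ into open **partition intervals** [3, Section 3].

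A **turnpike interval** is an interval, possibly a singleton, on which $N$ is constant. For an interval $\mathcal I\subset[0,1)$, let $N^*(\mathcal I):=\sup_{\mathcal I}N$, and let $J(\mathcal I)$ be the number of turnpike intervals that are maximal within $\mathcal I$. The function $J$ is monotone and subadditive.

**Proposition 2.1** ([3, Section 4]; see also [6]). *If a closed interval $\mathcal I\subset[0,1)$ has no irregular points, then $N$ is bounded and upper semicontinuous on $\mathcal I$, and $J(\mathcal I)<\infty$.*

The following lemma is the usual contraction estimate (cp. [8, 11]), with its dependence on $\alpha$ made explicit.

**Lemma 2.2.** *For each MDP and each partition interval $(\lambda',\lambda)$, there is a constant $C$ such that*
$$N(\alpha)\le\frac1{1-\alpha}\Big[C+m\ln\frac1{\alpha-\lambda'}+(m+1)\ln\frac1{\lambda-\alpha}\Big],\qquad\alpha\in(\lambda',\lambda).$$

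*Proof.* Let $P$ be the transition matrix of a policy that is optimal on $(\lambda',\lambda)$, and let $a\in A(x)$ be nonoptimal there. By Cramer's rule, $V_\alpha(x)-Q_\alpha(x,a)$ is a polynomial of degree at most $m$ divided by $\det(I-\alpha P)$. The polynomial has no zeros in $(\lambda',\lambda)$, and $|\det(I-\alpha P)|\le2^m$. Hence, for some $c>0$,
$$V_\alpha(x)-Q_\alpha(x,a)\ge c(\alpha-\lambda')^m(\lambda-\alpha)^m .$$
Let $R$ bound the absolute values of all one-step and terminal rewards. By contraction, $|V_{n,\alpha}-V_\alpha|$ and $|Q_{n,\alpha}-Q_\alpha|$ are at most $2R\alpha^n/(1-\alpha)$. So, if $a$ is $n$-greedy, then
$$V_\alpha(x)-Q_\alpha(x,a)\le\frac{4R\alpha^n}{1-\alpha}\le\frac{4Re^{-n(1-\alpha)}}{\lambda-\alpha}.$$
Comparing the two estimates bounds $n$ as required. ∎

## 3 Characterization of Turnpike Functions on Closed Intervals

The following theorem shows that Proposition 2.1 misses exactly one property. The analogous question for value functions is answered in [5].

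**Theorem 3.1.** *Let $\mathcal I=[\beta,\beta']$ with $0<\beta<\beta'<1$, and let $f:\mathcal I\to\{1,2,\ldots\}$. Then $f$ is the restriction to $\mathcal I$ of the turnpike function of an MDP without irregular points in $\mathcal I$ iff the following conditions hold:*

*(a) $f$ is upper semicontinuous, and $\mathcal I$ is a finite union of intervals on which $f$ is constant;*

*(b) there are no $\beta_1<\beta_2<\beta_3$ in $\mathcal I$ with $f(\beta_1)=f(\beta_3)=1$ and $f(\beta_2)=2$.*

*In this case the MDP can be chosen deterministic.*

*Proof.* We start with the necessity. Condition (a) is Proposition 2.1. The optimal policies have equal objective functions on $\mathcal I$. These functions are rational in $\alpha$, so they are also equal at $\alpha=0$. Thus all optimal actions at a state $x$ have the same one-step reward, and the maximum of $Q_{1,\alpha}(x,a)$ over optimal actions $a$ is affine in $\alpha$.

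Horizon $1$ is not misleading iff, at each state $x$, this maximum strictly exceeds $Q_{1,\alpha}(x,a')$ for all nonoptimal $a'$. These affine inequalities define a convex set. If $N(\beta_1)=N(\beta_3)=1$, then $\beta_2$ belongs to this set, and therefore $N(\beta_2)\ne2$.

For the sufficiency, let $k\ge1$ and $g(\alpha)=\sum_{i=0}^kg_i\alpha^i$. Consider a path $x_0\to x_1\to\cdots\to x_k\to o$, where $o$ is absorbing and has zero one-step and terminal rewards. Leaving $x_i$ along the path earns $g_i$ for $i<k$ and $-M$ for $i=k$. Let $s(x_i)=-M$ for $i<k$ and $s(x_k)=g_k$. The state $x_0$ has a second action, which earns $0$ and leads to $o$.

The $k$-horizon value of following the path from $x_0$ is $g(\alpha)$. Since $\beta>0$, for large $M$ its values for all other horizons, including the infinite one, are negative on $\mathcal I$. So there are no irregular points in $\mathcal I$, and
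$$N=1+k\,\mathbf 1\{g\ge0\}\qquad\text{on }\mathcal I .$$
If $k\ge2$, a quadratic $g$ makes $\{g\ge0\}$ any prescribed closed interval or singleton. If $k=1$, we obtain any closed initial or final segment of $\mathcal I$.

By (a), $f$ is bounded, and each set $\{f\ge k+1\}$ is a finite union of closed intervals. Let $U$ be the convex hull of $\{f=1\}$. It is open in $\mathcal I$, so $\mathcal I\setminus U$ is a union of at most two closed initial or final segments. By (b),
$$f=\max\Big\{1+\mathbf 1_{\mathcal I\setminus U},\ \max_{k\ge2}\big(1+k\,\mathbf 1\{f\ge k+1\}\big)\Big\}.$$
The turnpike function of a disjoint union of MDPs is the maximum of their turnpike functions. Hence a finite disjoint union of the MDPs constructed above realizes $f$. ∎

The number of states in this proof grows with the number of pieces of $f$. In the next three sections the MDP is fixed.

## 4 Upper Bounds for the Number of Turnpike Intervals

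For $0<\alpha<\lambda\le1$, let
$$\Lambda_\lambda(\alpha):=\frac1{1-\alpha}\ln\frac1{\lambda-\alpha}.$$
In particular, $\Lambda_1(\alpha)=H\ln H$, where $H=1/(1-\alpha)$. The following theorem is a quantitative form of the finiteness argument in [3, Section 4].

**Theorem 4.1.** *(a) If an interval $\mathcal I$ has no irregular points and $K:=N^*(\mathcal I)<\infty$, then $J(\mathcal I)\le1+mK^2|\mathbb F|^{2K}$.*

*(b) If $\beta$ belongs to a partition interval with right endpoint $\lambda$, then*
$$\limsup_{\alpha\uparrow\lambda}\frac{\ln J([\beta,\alpha])}{\Lambda_\lambda(\alpha)}\le2(m+1)\ln|\mathbb F|.$$

*Proof.* (a). Suppose that, for each state $x$ and each $1\le n<K$, there is a family of at most $W$ polynomials of degree at most $n$ such that every $Q_{n,\alpha}(x,a)$, $a\in A(x)$, is the maximum of a subfamily. Let $\mathcal Z$ be the set of real zeros of all nonzero differences of two polynomials from the same family. Then $|\mathcal Z|\le mK^2W^2/4$.

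On each component of $\mathcal I\setminus\mathcal Z$, the order of the polynomials in each family is constant. Hence the sets of $n$-greedy actions, $n<K$, are constant there. The optimal actions do not change on $\mathcal I$, so each component is a turnpike interval. Thus
$$J(\mathcal I)\le2|\mathcal Z|+1\le1+mK^2W^2.\tag{4.1}$$
The $n$-horizon objective functions of the $|\mathbb F|^n$ sequences of decision rules form such families, which proves (a).

(b). By Lemma 2.2, $N^*([\beta,\alpha])\le(m+1+o(1))\Lambda_\lambda(\alpha)$. Apply (a). ∎

For deterministic MDPs, much smaller families suffice.

**Theorem 4.2.** *For each deterministic MDP there is a constant $C$ such that $J(\mathcal I)\le C\,N^*(\mathcal I)^C$ for every interval $\mathcal I$ without irregular points. In particular, in the setting of Theorem 4.1(b), $J([\beta,\alpha])$ is bounded by a polynomial in $\Lambda_\lambda(\alpha)$.*

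*Proof.* View the state-action pairs as edges of a directed multigraph. Let $\nu$ be the number of simple cycles with a designated initial state, including loops. A *block* is either one edge that is not a loop or a positive power of such a cycle. Fix $\alpha\in(0,1)$, an initial state, and a horizon. Among all optimal walks and all their decompositions into blocks, choose one with the fewest blocks.

There are no $m$ consecutive blocks of the first kind. Indeed, they would contain a simple cycle of length at least two, which could be written as one block.

Next, no cycle $\Gamma$ is used in two blocks. Otherwise the walk contains $\Gamma^iU\Gamma^j$, where $U$ is a closed walk, and $U$ is nonempty by minimality. For a nonempty closed walk $U$ with discounted reward $R(U)$, let $\mu(U):=R(U)/(1-\alpha^{|U|})$. Then $\mu(\Gamma^i)=\mu(\Gamma)$, and closed walks $U,U'$ with the same initial state satisfy
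$$R(U'U)-R(UU')=(1-\alpha^{|U|})(1-\alpha^{|U'|})\big(\mu(U')-\mu(U)\big).$$
Hence one of $\Gamma^{i+j}U$ and $U\Gamma^{i+j}$ earns at least as much as $\Gamma^iU\Gamma^j$. It has the same length and endpoints and fewer blocks, which is a contradiction.

So some optimal walk has at most $B:=m(\nu+1)$ blocks. From a given state there are at most $(1+q+\nu K)^B$ such walks of length at most $K$. Allowing an arbitrary first action, we can take $W=q(1+q+\nu K)^B$ in (4.1). The last claim follows from Lemma 2.2. ∎

## 5 Lower Bounds for the Number of Turnpike Intervals

Fix $\lambda\in(1/2,1]$. The MDP $\mathcal M_\lambda$ is defined by the following table. A dash marks a state with a single action.

| State | Action | Reward | Distribution of the next state | Terminal reward |
|---|---|---|---|---|
| $x^1$ | – | $0$ | $x^1$ | $0$ |
| $x^2$ | – | $-1$ | $x^1$ | $-1$ |
| $x^3$ | – | $0$ | $x^3$ | $1$ |
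| $x^4$ | $a^1$ | $\lambda$ | $x^2$ | $1$ |
| | $a^2$ | $0$ | $x^3$ | |
| $x^5$ | $b^1$ | $0$ | $\frac12x^4+\frac12x^5$ | $0$ |
| | $b^2$ | $0$ | $\frac12x^3+\frac14x^6+\frac14x^7$ | |
| | $b^3$ | $-1$ | $\frac12x^3+\frac12x^6$ | |
| $x^6$ | – | $0$ | $\frac12x^3+\frac14x^5+\frac14x^6$ | $4$ |
| $x^7$ | – | $0$ | $\frac12x^3+\frac14x^5+\frac18x^6+\frac18x^7$ | $-4$ |

The first four states form the timer. While it runs, $x^3$ and $x^4$ have equal values, and the last three states iterate the tent map. The action $b^3$ makes the initial point of this iteration depend on $\alpha$.

For $k\ge1$, let $\alpha_k$ be the root of $\alpha^k+\alpha=\lambda$ in $(0,\lambda)$. Then $\alpha_1\le1/2$ and $\alpha_k\uparrow\lambda$. For $\alpha\in[1/2,\lambda)$, define
$$\rho:=\frac1\alpha-1\in(0,1],\qquad\tau(\alpha):=\Big\lfloor\frac{\ln(\lambda-\alpha)}{\ln\alpha}\Big\rfloor\ge1 .$$
Thus $\tau(\alpha)=k$ iff $\alpha_k\le\alpha<\alpha_{k+1}$.

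**Theorem 5.1.** *The MDP $\mathcal M_\lambda$ has the following properties.*

*(a) For all $\alpha\in(0,\lambda)$, the only optimal deterministic policy is the one that uses $a^1$ and $b^1$. The interval $(0,\lambda)$ is a partition interval.*

*(b) Let $\alpha\in[1/2,\lambda)$ and $k=\tau(\alpha)$. Then $k+1\le N(\alpha)\le k+3$. If, in addition, $\alpha\le\alpha_{k+1}-8^{-k}$, then*
$$N(\alpha)=\begin{cases}k+2,&\text{if }2^k\rho\in[1,3]+4\mathbb Z,\\ k+1,&\text{otherwise.}\end{cases}\tag{5.1}$$

For $k\ge2$ and nondyadic $\rho$, the first case in (5.1) occurs iff the $(k-1)$-st and $k$-th binary digits of $\rho$ differ.

*Proof.* Let $\alpha\in(0,\lambda)$. We omit $\alpha$ from subscripts.

**Step 1.** For all $n\ge0$ we have $V_n(x^1)=0$, $V_n(x^2)=-1$, $V_n(x^3)=\alpha^n$, and $V_n(x^4)=\max\{\lambda-\alpha,\alpha^n\}$. Therefore
$$d_n:=V_n(x^4)-V_n(x^3)=(\lambda-\alpha-\alpha^n)^+.\tag{5.2}$$
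The action $a^2$ is nonoptimal, and it is $n$-greedy iff $\alpha^n\ge\lambda-\alpha$.

**Step 2.** Define $\mu_n,u_n,w_n$ by
$$V_n(x^5)=\mu_n+u_n,\qquad V_n(x^6)=\mu_n+w_n,\qquad V_n(x^7)=\mu_n-w_n,$$
and let $B_n:=\alpha(\alpha^n+\mu_n)/2$. The table gives
$$\begin{aligned}
Q_{n+1}(x^5,b^1)&=B_n+\tfrac\alpha2(u_n+d_n),&\qquad V_{n+1}(x^6)&=B_n+\tfrac\alpha4(u_n+w_n),\\
Q_{n+1}(x^5,b^2)&=B_n,&V_{n+1}(x^7)&=B_n+\tfrac\alpha4u_n,\\
Q_{n+1}(x^5,b^3)&=B_n+\tfrac\alpha2w_n-1.
\end{aligned}\tag{5.3}$$
Hence $w_n=4(\alpha/8)^n$. For $n\ge1$, it follows that $b^3$ is not $(n+1)$-greedy and that
$$b^2\text{ is }(n+1)\text{-greedy}\iff u_n+d_n\le0.\tag{5.4}$$
Also, for $n\ge1$,
$$u_{n+1}=\tfrac\alpha2(u_n+d_n)^+-\tfrac\alpha4u_n-w_{n+1}\ \ge\ \tfrac\alpha4|u_n|-w_{n+1},\tag{5.5}$$
with equality if $d_n=0$. In particular, $u_n\ge-w_n$ for $n\ge2$. So $\lim(u_n+d_n)\ge\lambda-\alpha>0$, and (5.3) shows that $b^1$ is the only optimal action at $x^5$. If $\lambda<1$, then $a^2$ becomes optimal at $\alpha=\lambda$, so $\lambda$ is irregular. This proves (a).

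**Step 3.** Let $\alpha\ge1/2$ and $k=\tau(\alpha)$. Since $u_0=d_0=0$ and $w_0=4$, the action $b^3$ is $1$-greedy, and
$$u_1=2\alpha-1-\tfrac\alpha2=w_1(1-2\rho).$$
Let $Z(t):=1-2\operatorname{dist}(t,2\mathbb Z)$. Then $Z(t)=1-2t$ on $[0,1]$, and $Z(2t)=2|Z(t)|-1$ for all $t$. For $1\le n\le k$ we have $d_n=0$, and (5.5) becomes $u_{n+1}/w_{n+1}=2|u_n/w_n|-1$. By induction,
$$u_n=w_nZ(2^{n-1}\rho),\qquad1\le n\le k+1.\tag{5.6}$$

**Step 4.** Horizons $1,\ldots,k$ are misleading because of $a^2$. A later horizon can be misleading only because of $b^2$, and we apply (5.4) to $n\ge k$.

For $n=k$, by (5.6), horizon $k+1$ is misleading iff $Z(2^{k-1}\rho)\le0$. This means that $2^k\rho\in[1,3]+4\mathbb Z$.

For $n=k+1$, the equality $\lambda=\alpha_{k+1}+\alpha_{k+1}^{k+1}$ gives $d_{k+1}\ge\alpha_{k+1}-\alpha$, while $u_{k+1}\ge-w_{k+1}>-8^{-k}$. So horizon $k+2$ is not misleading if $\alpha\le\alpha_{k+1}-8^{-k}$.

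For $n\ge k+2$, we use $1-\alpha\ge\lambda-\alpha>\alpha^{k+1}\ge2^{-k-1}$ to obtain
$$d_n>\alpha^{k+1}(1-\alpha)>(\alpha/2)^{k+1}>w_{k+2}\ge w_n\ge-u_n .$$
So no horizon larger than $k+2$ is misleading. This proves (b). ∎

The following theorem is the main result of this paper.

**Theorem 5.2.** *For $\mathcal M_\lambda$ with fixed $\lambda\in(1/2,1]$, the following statements hold as $\alpha\uparrow\lambda$:*

*(a) if $\lambda=1$, then $\log_2J([1/2,\alpha])=H\ln H+O(\ln H)$, where $H=1/(1-\alpha)$;*

*(b) if $\lambda<1$, then $J([1/2,\alpha])=\Theta\big((\lambda-\alpha)^{-\gamma}\big)$, where $\gamma=\ln(2\lambda)/\ln(1/\lambda)$;*

*(c) every turnpike interval containing $\alpha$ has length $O(2^{-\tau(\alpha)})$.*

*Proof.* **Step 1.** Let $\delta_k:=\alpha_{k+1}-\alpha_k$. The increment of $t+t^{k+1}$ over $[\alpha_k,\alpha_{k+1}]$ equals $\alpha_k^k(1-\alpha_k)$. By the mean value theorem,
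$$\frac{\alpha_k^k(1-\alpha_k)}{1+(k+1)\lambda^k}\le\delta_k\le\alpha_k^k(1-\alpha_k).$$
If $\lambda=1$, then $1-\alpha_k=\alpha_k^k\ge1-k(1-\alpha_k)$, so $1-\alpha_k\ge1/(k+1)$ and
$$\delta_k\ge(k+2)^{-3}.\tag{5.7}$$
If $\lambda<1$, then $0<\lambda-\alpha_k=\alpha_k^k\le\lambda^k$, so $(\alpha_k/\lambda)^k\to1$ and
$$\lambda-\alpha_k\sim\lambda^k,\qquad\delta_k\sim(1-\lambda)\lambda^k.\tag{5.8}$$
In both cases $2^k\delta_k$ grows exponentially in $k$.

**Step 2.** Let $k$ be large, and let $E_k:=[\alpha_k,\alpha_{k+1}-8^{-k}]$. On $[1/2,1)$ we have $1\le|d\rho/d\alpha|\le4$. By (5.1), each turnpike interval within $E_k$ has length at most $2^{1-k}$, and
$$2^{k-1}|E_k|\le J(E_k)\le2^{k+1}|E_k|+2.\tag{5.9}$$
On the remaining interval $(\alpha_{k+1}-8^{-k},\alpha_{k+1})$, the value of $N$ is determined by the signs of $u_k$ and $u_{k+1}+d_{k+1}$. The quantity $2^k\rho$ varies by less than $1$ there. By (5.2) and (5.6), this interval splits into at most two parts on which both functions are polynomials in $\alpha$ of degree at most $k+1$. It therefore contributes $O(k)$ turnpike intervals, and
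$$J([\alpha_k,\alpha_{k+1}))=\Theta(2^k\delta_k).\tag{5.10}$$

**Step 3.** Let $k=\tau(\alpha)$. By (5.10) and Proposition 2.1, $J([1/2,\alpha])$ lies between positive constant multiples of $2^{k-1}\delta_{k-1}$ and $\sum_{j\le k}2^j\delta_j$.

If $\lambda=1$, then (5.7) gives $\log_2J([1/2,\alpha])=k+O(\ln k)$. Since $1/\ln(1/\alpha)=H+O(1)$, we have $k=H\ln H+O(\ln H)$, and (a) follows.

If $\lambda<1$, then (5.8) gives $J([1/2,\alpha])=\Theta((2\lambda)^k)$ and $\lambda-\alpha=\Theta(\lambda^k)$, and (b) follows.

Finally, for large $k$, a turnpike interval containing $\alpha$ contains neither $E_{k-1}$ nor $E_{k+1}$. It therefore lies in $[\alpha_{k-1},\alpha_{k+2})$, and its length is at most $\sum_{j=k-1}^{k+1}(2^{1-j}+8^{-j})$. This proves (c). ∎

**Remark 5.3.** (i) For $\mathcal M_\lambda$, the ratio in Theorem 4.1(b) converges to $\ln2$ if $\lambda=1$, and to $(1-\lambda)\gamma\ge\lambda\ln(2\lambda)$ if $\lambda<1$. So neither factor of $\Lambda_\lambda$ can be improved, even for $m=7$ and $|\mathbb F|=6$. The exponential dependence on $K$ in Theorem 4.1(a) is also necessary.

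(ii) The oscillations are not caused by ties. By the proof of Theorem 5.1, two actions at one state can both be greedy for $\alpha\in(1/2,\lambda)$ only if $\alpha=\alpha_{\tau(\alpha)}$ or $u_n+d_n=0$ for some $1\le n\le\tau(\alpha)+1$. By (5.2) and (5.6), each closed subinterval of $(1/2,\lambda)$ contains finitely many such points.

## 6 Complexity of Detecting Turnpike Intervals

In this section numbers are written in binary, and completeness refers to polynomial-time many-one reductions. We use $\rho$ and $\tau$ from Section 5 with $\lambda=1$.

**Theorem 6.1.** *There is a fixed MDP with rational data and without irregular points in $(0,1)$ for which each of the following problems is coNEXPTIME-complete:*

*(a) given rationals $0<\beta<\beta'<1$, decide whether $[\beta,\beta']$ is a turnpike interval;*

*(b) given such $\beta,\beta'$ and an integer $K$, decide whether $N^*([\beta,\beta'])\le K$.*

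By the time hierarchy theorem, neither problem has a polynomial-time algorithm. This conclusion needs no unproved assumption.

To prove Theorem 6.1, we replace the tent map with an arbitrary program. Call a map $G:\mathbb R^d\to\mathbb R^d$ **programmable** if it is computed by a finite list of instructions, each of which takes the maximum of two rational affine functions of the inputs and of earlier results. Affine operations, minima, and absolute values can be expressed in this way.

**Proposition 6.2.** *Let $G$ be programmable, let $\xi:\mathbb R\to\mathbb R^d$ be a rational affine map, and let $\sigma_j(\rho)$ be the last coordinate of $G^j(\xi(\rho))$. Assume that $\sigma_j(\rho)\le0$ for all $j\ge0$ and $\rho\in[0,1]$. Then there are an integer $\ell\ge2$ and an MDP with rational data and without irregular points in $(0,1)$ such that*
$$N(\alpha)=k+1+\mathbf 1\{\sigma_{\lfloor(k-1)/\ell\rfloor}(\rho)=0\},\qquad k=\tau(\alpha),\quad\alpha\in[1/2,1).$$

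*Proof.* **Step 1.** Add a coordinate equal to $1$, and write all constants as its multiples. The program becomes a composition $G_\ell\circ\cdots\circ G_1$. For $i<\ell$, the map $G_i$ keeps all its inputs and appends the result of the $i$-th instruction. The map $G_\ell$ selects the outputs and the added coordinate. Each coordinate of each $G_i$ is a maximum of two linear forms. Define
$$\Phi(z^0,\ldots,z^{\ell-1}):=\big(G_\ell(z^{\ell-1}),G_1(z^0),\ldots,G_{\ell-1}(z^{\ell-2})\big),\qquad\zeta(\rho):=\big((\xi(\rho),1),0,\ldots,0\big).$$
The map $\Phi$ acts on some space $\mathbb R^e$, is positively homogeneous, and has coordinates $\Phi_i=\max\{L_i,L_i'\}$ with rational linear forms $L_i,L_i'$. Only one of the $\ell$ components of $\Phi^t(\zeta(\rho))$ is nonzero. Let $S$ be the linear form that sums, over the components, the copies of the last coordinate of $\mathbb R^d$. Then
$$S\big(\Phi^t(\zeta(\rho))\big)=\sigma_{\lfloor t/\ell\rfloor}(\rho),\qquad t\ge0.\tag{6.1}$$

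**Step 2.** Take the states $x^1,\ldots,x^4$ of $\mathcal M_1$ and new states $y_0,\ldots,y_e$ with zero terminal rewards. For a function $V$ on the states, let $z(V):=(V(y_i)-V(y_0))_{i=1}^e$. For a linear form $L(z)=\sum_ic_iz_i$, let
$$p_L(y_i):=\frac1{e+1}+\kappa c_i\quad(i\ge1),\qquad p_L(y_0):=\frac1{e+1}-\kappa\sum_ic_i .$$
Choose a rational $\kappa>0$ so small that $p_L$ is a probability distribution for $L=S$ and for all $L_i,L_i'$. With $p_0$ denoting the uniform distribution, expectations satisfy
$$p_LV=p_0V+\kappa L(z(V)).\tag{6.2}$$
The state $y_0$ has an action with distribution $p_0$. Each $y_i$, $i\ge1$, has two actions with distributions $p_{L_i}$ and $p_{L_i'}$. All these actions earn $0$.

Since $\alpha\rho=1-\alpha$, we can write $\alpha\zeta_i(\rho)=A_i+B_i\alpha$ with rational $A_i,B_i$. Let $A_0=B_0=0$, and choose an integer $M>\max_i(|A_i|+|B_i|)$. Give each $y_i$, $i\ge0$, a *loading action*, which earns $A_i-M$ and leads to a new state $y_i'$. The state $y_i'$ has terminal reward $B_i+4M$ and one action, which earns $0$ and leads to $x^1$.

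Finally, add a *test state* with zero one-step and terminal rewards. Its first action has distribution $\frac12x^4+\frac12p_0$, and its second action has distribution $\frac12x^3+\frac12p_S$.

**Step 3.** For all $\alpha\in(0,1)$ we have $V_\alpha(y_i)=0$. The nonoptimal actions are exactly $a^2$, the loading actions, and the second test action. Hence there are no irregular points in $(0,1)$.

Let $\alpha\ge1/2$. At horizon $1$, the loading action at $y_i$ has value $A_i+B_i\alpha+M(4\alpha-1)>0$, and the other actions at $y_i$ have value $0$. So $z(V_1)=\alpha\zeta(\rho)$. At later horizons the loading action has value $A_i-M<0$, and the other actions have nonnegative values. By (6.2),
$$z(V_n)=\alpha(\alpha\kappa)^{n-1}\Phi^{n-1}(\zeta(\rho)),\qquad n\ge1 .$$
The second test action is $(n+1)$-greedy iff $\kappa S(z(V_n))\ge d_n$, where $d_n\ge0$ is given by (5.2). For $n\ge1$, by (6.1) and $\sigma_j\le0$, this holds iff $n\le k$ and $\sigma_{\lfloor(n-1)/\ell\rfloor}(\rho)=0$. Since $a^2$ is $n$-greedy exactly for $n\le k$, the formula follows. ∎

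We apply Proposition 6.2 to deterministic machines with three binary stacks. In each control state, such a machine either pushes a fixed symbol onto a stack, or pops a stack and branches on the symbol. The first stack holds an infinite input sequence and is only popped. The other two initially contain zeros and serve as a Turing tape. The accepting state is never left.

For $t\in\mathbb R$ and $c\in\{0,1\}$, let
$$\operatorname{top}(t):=\min\{1,(3t-1)^+\},\qquad\operatorname{pop}(t):=3t-2\operatorname{top}(t),\qquad\operatorname{push}_c(t):=\frac{t+2c}3 .$$
These maps send $[0,1]$ into itself. On $[0,1]$ they satisfy $\operatorname{top}\circ\operatorname{push}_c=c$ and $\operatorname{pop}\circ\operatorname{push}_c=\mathrm{id}$. Each $t\in[0,1]$ defines a sequence $\omega(t):=(\operatorname{top}(\operatorname{pop}^{i-1}(t)))_{i\ge1}$, whose terms need not be binary.

For a binary word $v$ of length $n$, let
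$$\theta_v:=\sum_{i=1}^n2v_i3^{-i},\qquad I_v:=[\theta_v,\theta_v+3^{-n}].$$
Then $\omega(t)$ begins with $v$ for every $t\in I_v$. Every infinite binary sequence beginning with $v$ equals $\omega(t)$ for some $t\in I_v$.

Since Theorem 6.1 concerns all real points of an interval, nonbinary sequences must not cause false acceptance. This is ensured by statement (b) of the following lemma.

**Lemma 6.3.** *For each such machine there are $G$ and $\xi$ satisfying the assumptions of Proposition 6.2 such that, for all $\rho\in[0,1]$ and $j\ge1$:*

*(a) if $\omega(\rho)$ is binary and is accepted within $j$ steps, then $\sigma_j(\rho)=0$;*

*(b) if $\sigma_j(\rho)=0$, then the machine accepts $\omega(\rho)$ after reading only binary symbols.*

*Proof.* The coordinates are a number $\chi_g$ for each control state $g$, the stacks $t_1,t_2,t_3$, an error $\eta$, and $\sigma$. In $\xi(\rho)$, the vector $\chi$ is the indicator of the initial state, and $(t_1,t_2,t_3,\eta,\sigma)=(\rho,0,0,0,-1)$.

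Let $t_i^g$ be the result of applying to $t_i$ the operation that state $g$ performs on stack $i$, which may be the identity. Let $b_g:=\operatorname{top}(t_i)$ if $g$ pops stack $i$, and $b_g:=0$ if $g$ pushes. Let $g_0,g_1$ be the successors of $g$ for the symbols $0,1$; they coincide if $g$ pushes. Define $G$ by
$$\begin{aligned}
\chi'_h&=\sum_{g:\,g_0=h}\min\{\chi_g,1-b_g\}+\sum_{g:\,g_1=h}\min\{\chi_g,b_g\},&\qquad t_i'&=\sum_g\min\{\chi_g,t_i^g\},\\
\eta'&=\eta+\min\{\operatorname{top}(t_1),1-\operatorname{top}(t_1)\},&\sigma'&=-\eta'-|1-\chi'_{\rm accept}|.
\end{aligned}$$
The error never decreases, so $\sigma_j\le0$. The error remains $0$ exactly as long as $\operatorname{top}(t_1)\in\{0,1\}$ at every step. During that time, by induction, $\chi$ is the indicator of the current control state, and $\omega(t_i)$ is the content of stack $i$. Both statements follow. ∎

*Proof of Theorem 6.1.* **Step 1.** Fix a NEXPTIME-complete language $\mathcal L$ and a nondeterministic exponential-time machine for it. Consider a three-stack machine that parses its input as
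$$0^i\,1\,v'\,1^{|u|}\,0\,u\,c_0c_1c_2\ldots,\qquad|v'|=8i+1,$$
and ignores $v'$. If $c_0=0$, it never accepts. If $c_0=1$, it simulates the machine for $\mathcal L$ on $u$ with the nondeterministic choices $c_1,c_2,\ldots$, and it accepts iff that run accepts. An accepting run takes at most $\mathrm{poly}(i)+2^{\mathrm{poly}(|u|)}$ steps. Lemma 6.3 and Proposition 6.2 yield the required MDP and an integer $\ell$.

**Step 2.** Given $u$, choose a sufficiently large $i$, polynomial in $|u|$, such that $\lfloor(3^i-1)/\ell\rfloor$ exceeds this running time. We need an interval that encodes $u$ and on which $\tau$ is constant. Consider the two words
$$v^c:=0^i\,1\,0^{4i}\,c\,0^{4i}\,1^{|u|}\,0\,u,\qquad c\in\{0,1\}.$$
We have $\tau(\alpha)=\lfloor\varphi(\rho)\rfloor$, where $\varphi(\rho):=\ln(1+1/\rho)/\ln(1+\rho)$. As $\rho\downarrow0$, $\varphi(\rho)\sim\rho^{-1}\ln(1/\rho)$ and $-\varphi'(\rho)\sim\rho^{-2}\ln(1/\rho)$. Both intervals $I_{v^c}$ lie in $[2\cdot3^{-i-1},3^{-i}]$, where, for large $i$,
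$$\varphi\ge3^i,\qquad1\le-\varphi'\le3^{3i}.$$
Let $\delta:=\theta_{v^1}-\theta_{v^0}=2\cdot3^{-5i-2}$. The two numbers $\varphi(\theta_{v^c})$ differ by at least $\delta$ and at most $1/2$. So one of them is at distance at least $\delta/2$ from $\mathbb Z$.

Compute both numbers with error at most $\delta/8$, which takes polynomial time. Let $v$ be a word whose approximation is farthest from $\mathbb Z$. Then $\operatorname{dist}(\varphi(\theta_v),\mathbb Z)\ge\delta/4$, while $\varphi$ varies on $I_v$ by at most $3^{3i}3^{-9i-2}<\delta/4$. Hence $\tau$ equals a known integer $k\ge3^i$ on
$$[\beta,\beta']:=\{1/(1+\rho):\rho\in I_v\}.$$

**Step 3.** If $u\notin\mathcal L$, then Lemma 6.3(b) and Proposition 6.2 give $N=k+1$ on all of $[\beta,\beta']$. If $u\in\mathcal L$, then $N=k+2$ at a point that encodes an accepting run, and $N=k+1$ at $\rho=\theta_v$, where $c_0=0$. Taking $K=k+1$, we see that both problems are coNEXPTIME-hard.

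**Step 4.** It remains to prove membership. Let $n$ be the length of the input. Lemma 2.2 gives $N^*([\beta,\beta'])\le K_0=2^{O(n)}$. After denominators are cleared, the polynomials defining the set $\mathcal Z$ in the proof of Theorem 4.1(a) have degrees and coefficient lengths $2^{O(n)}$.

We use two standard facts [2, Chapter 10]. Distinct real zeros of nonzero integer polynomials with degrees and coefficient lengths at most $T$ are at least $2^{-\mathrm{poly}(T)}$ apart. Also, the sign of an integer polynomial at a real algebraic number, given by a polynomial and an isolating interval, can be found in polynomial time.

By the first fact, each value of $N$ on $[\beta,\beta']$ is attained at an endpoint, at a point of $\mathcal Z$, or at a rational number of length $2^{O(n)}$. By the second fact, $N$ can be computed at such a point in time $2^{O(n)}$: run $K_0$ iterations of VIA, storing for each state the objective polynomial of one optimal finite-horizon policy. A negative answer to (a) is certified by two such points, and a negative answer to (b) by one. ∎

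## 7 Examples

This section illustrates the size of the lower bound and gives two modifications of the construction.

**Example 7.1. The number of turnpike intervals is large at commonly used discount factors.** For $\mathcal M_1$ we have $\tau(0.99)=458$, so $N\le461$ on $[0.5,0.99]$. This interval contains $E_{457}$, and $|E_{457}|>10^{-8}$ by (5.7). By (5.9),
$$J([0.5,0.99])>2^{456}\cdot10^{-8}>10^{129}.$$

**Example 7.2. The oscillations can have any prescribed height $h\ge2$.** Add to $\mathcal M_\lambda$ a state with two actions, which enter two disjoint deterministic paths of $h-1$ states each. The last states of these paths have the transition distributions of $b^1$ and $b^2$, respectively. All new one-step and terminal rewards are $0$.

By (5.3), the second new action is nonoptimal on $(0,\lambda)$, and it is $(n+h)$-greedy iff $u_n+d_n\le0$. In particular, the optimal policy remains unique. Let $k\ge h$ be large and $\alpha\in E_k$, so that $u_n+d_n>0$ for $n>k$. If $2^k\rho\in2^{h+1}\mathbb Z$, then (5.6) gives $u_n>0$ for $k-h<n\le k$, and $N(\alpha)=k+1$. If $2^k\rho\in2+2^{h+1}\mathbb Z$, then $u_k<0$, and $N(\alpha)=k+h+1$. Thus an MDP with $2h+6$ states has at least $2^{k-h-1}|E_k|-2$ oscillations of height $h$ on $E_k$.

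**Example 7.3. Nonzero terminal rewards are not needed.** Take any MDP whose one-step and terminal rewards are bounded in absolute value by $R$, and let $M=2R+1$. Add an absorbing state with one-step reward $-(17R+5)$. At each old state $x$, add an exit action that earns $s(x)+M$ and leads to the new state. Set all terminal rewards to $0$, and denote the new values and turnpike function by $V'$ and $N'$.

At the old states only the exits are $1$-greedy, and $V_1'=s+M$. Let $\alpha\ge1/4$, $n\ge1$, and $\Sigma_n:=\alpha+\cdots+\alpha^n\ge1/4$. An exit has $(n+1)$-horizon value at most $R+M-(17R+5)\Sigma_n$. This is smaller by at least $1/4$ than $-R-R\Sigma_n$, which is a lower bound for $V_n$. By induction, $V'_{n+1}=V_n+\alpha^nM$ at the old states, and the exits are neither optimal nor greedy after horizon $1$.

So on $[1/4,1)$ the optimal actions are unchanged, and $N'=N+1$. With one additional state, Theorem 5.2 and the hardness statements of Theorem 6.1 therefore hold with zero terminal rewards, as assumed in [6]. New irregular points may appear, but only below $1/4$.

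## 8 Conclusion

The finiteness theorems of [3, 6] cannot be strengthened to polynomial bounds, except for special classes such as deterministic MDPs. For a fixed MDP, the logarithm of the number of turnpike intervals has worst-case order $H\ln H$ near $\alpha=1$, and this order is attained with a unique optimal policy that is constant on $(0,1)$. The absence of irregular points guarantees that the turnpike function is a step function on closed intervals. It does not guarantee that this function has few steps or that they can be recognized efficiently.

Several questions remain open. We have not determined the best constant in Theorem 4.1(b) or the least number of states for which exponential growth occurs, and Theorem 5.2 does not cover endpoints $\lambda\le1/2$. The constructions of Sections 5 and 6 rely on an exact cancellation, which makes $\alpha=0$ an irregular point. It would be interesting to know whether exponential growth near $\alpha=1$ is possible when all points of $[0,1)$, including $0$, are regular.

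## Nomenclature

| Symbol | Meaning |
|---|---|
| $m$, $q$ | numbers of states and of state-action pairs |
| $\mathbb F$ | set of deterministic policies |
| $N(\alpha)$, $N^*(\mathcal I)$ | turnpike integer and its supremum over $\mathcal I$ |
| $J(\mathcal I)$ | number of maximal turnpike intervals within $\mathcal I$ |
| $H$, $\rho$ | $1/(1-\alpha)$ and $1/\alpha-1$ |
| $\Lambda_\lambda(\alpha)$ | $H\ln(1/(\lambda-\alpha))$ |
| $\tau(\alpha)$ | largest $n$ with $\alpha^n\ge\lambda-\alpha$ |
| $\alpha_k$ | root of $\alpha^k+\alpha=\lambda$ in $(0,\lambda)$ |
| $E_k$ | the interval $[\alpha_k,\alpha_{k+1}-8^{-k}]$ |
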